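\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.16in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\boldsymbol{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\|\boldsymbol{\lambda}^M\|_1}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Bandwidth Thresholds for the Transferability of\\ Spectral ConvNets on Randomly Sampled Graphs}
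\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies spectral filters and convolutional neural networks (ConvNets) on graphs obtained by keeping the first $M$ modes of a continuous Laplacian and sampling them at $N$ random points. Levie, Huang, Bucci, Bronstein and Kutyniok proved transferability in this model when the retained eigenvalues satisfy $\sum_{m\le M}|\lambda_m|=o(N^{1/2})$. On a $d$-dimensional manifold this means $M=o(N^{d/(2d+4)})$. We determine how far the condition can be relaxed. On every closed Riemannian manifold, bounded Lipschitz filters and their ConvNets are transferable if and only if $M=o(N)$, with no logarithmic loss. The worst-case filter error has exact order $\min\{1,M/N\}+N^{-1/2}$. For uniform sampling we also find the leading term: low frequencies are multiplied by $1-M/N$, and a fraction $M/N$ of the energy escapes to high frequencies. On general spaces the answer is different. The exponent $1/2$ is optimal for self-adjoint Laplacians. For every nonnegative spectrum starting at zero, the weakest sufficient condition that involves only the eigenvalues is $\sum_{m\le M}\lambda_m=o(N)$.
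\end{abstract}

\section{Introduction}

Graph convolutional neural networks (ConvNets) are often trained on some graphs and used on others. A spectral ConvNet makes sense on every graph, since each of its filters is a function $g$ applied to the graph Laplacian. The network is called \textbf{transferable} if it acts in nearly the same way on all graphs that discretize one underlying space. Levie, Huang, Bucci, Bronstein and Kutyniok \cite{LHBBK} made this notion precise. They showed that it holds for randomly sampled graphs, provided that the graphs retain few of the frequencies of the space. This paper determines how many frequencies can be retained.

\subsection{Randomly sampled Laplacians}

In \cite[Section 5]{LHBBK}, a Laplacian $\cL$ with eigenvalues $\lambda_m$ and eigenfunctions $\phi_m$ is discretized in two steps. It is first truncated to the integral operator with kernel $\sum_{m\le M}\lambda_m\phi_m(x)\phi_m(y)$. This kernel is then evaluated at $N$ independent random points, which gives a matrix $\DD$. Theorem 33 and Proposition 35 of that paper show that $g(\DD)$ approximates $g(\cL)$ with error $O(\tr N^{-1/2})$, and hence that filters are transferable when
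\begin{equation}\label{eq:source}
\tr:=\sum_{m\le M}\abs{\lambda_m}=o(N^{1/2}).
\end{equation}
On a surface, this allows a graph with $N$ vertices to carry only $o(N^{1/4})$ modes. The proof uses the \textbf{transferability inequality}, which bounds the error of a filter by the error of the Laplacian.

\subsection{Transferability and random sampling}

Later analyses treat graphs generated by graphons or fixed kernels \cite{RCR,KBV}, including band-limited approximations of unbounded operators \cite{MLK}, and geometric graphs on manifolds \cite{WRR}. In \cite{Koke}, closeness of Laplacians is replaced by closeness of resolvents. We know of no earlier necessary condition on $M$, or sharp rate, for the model above.

A second line of work asks when band-limited signals are determined stably by their samples. For independent points, the standard results require $N\gtrsim M\log M$. This is the case for least squares \cite{CDL}, for Marcinkiewicz--Zygmund inequalities \cite{FHJU}, and for exact cubature \cite{MN}. The logarithm pays for the largest hole in the sample. One-sided inequalities with different exponents on the two sides are surveyed in \cite{LMT}, where the points may be chosen.

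Our sampling argument draws on three earlier ideas. Krieg and Sonnleitner \cite{KS} showed that the logarithm disappears in the recovery of Sobolev functions when the error is measured with a smaller integrability exponent. We borrow their use of local polynomials on cubes adapted to the holes. The combination of the Bernstein and Remez inequalities follows Kovrijkine \cite{Kov}, and the local probabilistic estimate is an instance of the small-ball method \cite{KM}.

\subsection{Our contribution}

\paragraph{The threshold and the rate on manifolds.}
For the Laplace--Beltrami operator of any closed manifold, bounded Lipschitz filters have worst-case error of exact order $\min\{1,M/N\}+N^{-1/2}$ (Theorem \ref{thm:order}). ConvNets are transferable if and only if $M=o(N)$ (Corollary \ref{cor:net}). The Monte Carlo rate $N^{-1/2}$, obtained in \cite{LHBBK} for bounded $M$, holds exactly up to $M=O(N^{1/2})$. Near the threshold the error of the Laplacian tends to infinity, so the transferability inequality has to be replaced (Section \ref{sec:ineq}).

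\paragraph{The form of the error.}
For uniform sampling and $N^{1/2}\ll M\ll N$, we compute the leading term of the error, including its constant (Theorem \ref{thm:lead}). The formula is the same on every manifold.

\paragraph{Optimal conditions on general spaces.}
Condition (\ref{eq:source}) cannot be relaxed even to $O(N^{1/2})$ in the generality of \cite{LHBBK}. For nonnegative Laplacians it can be relaxed to $o(N)$, and no further (Theorem \ref{thm:general}). Bounded eigenfunctions help, but still leave a logarithm (Proposition \ref{prop:walsh}). For a nonnegative spectrum with $\lambda_m\asymp m^{2/d}$, the results read as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Eigenfunctions & Number of modes & Status\\
\hline
arbitrary & $M=o(N^{d/(2d+4)})$ & sufficient \cite{LHBBK}\\
arbitrary & $M=o(N^{d/(d+2)})$ & optimal for this class\\
uniformly bounded & $M\le cN/\log N$ & optimal for this class, up to $c$\\
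Laplace--Beltrami & $M=o(N)$ & necessary and sufficient on each manifold\\
\hline
\end{tabular}
\end{center}

\paragraph{Main message.}
\emph{A graph sampled from a manifold can carry any vanishing fraction of as many modes as it has vertices, and no fixed fraction. This capacity comes from the geometry of the eigenfunctions, and cannot be read from the spectrum.}

\medskip
The longer proofs are collected in the appendix.

\section{Theoretical framework of random sampling}

We recall the model of \cite[Section 5]{LHBBK}, normalized as in the Monte Carlo estimates of that paper.

\subsection{Sampling, interpolation and sampled Laplacians}

Let $\cM$ be a compact space with a Borel probability measure $\mu$. A \textbf{Laplacian} is a self-adjoint operator $\cL$ in $L^2(\cM)$ with an orthonormal basis of real continuous eigenfunctions $\phi_m$, and eigenvalues satisfying $|\lambda_1|\le|\lambda_2|\le\cdots\to\infty$. The \textbf{Paley--Wiener space} $PW(\lambda)$ is the span of the $\phi_m$ with $|\lambda_m|\le\lambda$, and $P(\lambda)$ is the orthogonal projection onto it. Given a cut-off $\overline\lambda$, write
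\[
V=PW(\overline\lambda),\qquad M=\dim V,\qquad K(x,y)=\sum_{m\le M}\phi_m(x)\phi_m(y),\qquad H(x,y)=\sum_{m\le M}\lambda_m\phi_m(x)\phi_m(y).
\]

Let $w$ be a positive continuous probability density, with minimum $w_{\min}$. The vertices $x_1,\dots,x_N$ of the graph $G$ are drawn independently from $w\,d\mu$. Sampling is \textbf{uniform} if $w=1$. Throughout,
\[
\gamma=M/N,\qquad k_i=K(\cdot,x_i).
\]
The space $L^2(G)$ is $\CC^N$ with the inner product $\ip{u}{v}=\frac1N\sum_iu_i\overline{v_i}/w(x_i)$. \textbf{Sampling} maps a continuous signal $f$ to $Sf=(f(x_i))_i$. \textbf{Interpolation} is the adjoint of $S|_V$, namely $Ru=\frac1N\sum_iu_ik_i/w(x_i)$. The \textbf{sampled Laplacian} is the self-adjoint operator
\[
\DD=S\cL R,\qquad [\DD u]_i=\frac1N\sum_{j=1}^N\frac{H(x_i,x_j)}{w(x_j)}\,u_j .
\]
Its off-diagonal entries may have either sign. We write $\one=S1$ for the constant graph signal.

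\subsection{Transferability errors}

Let $\cF$ be the set of $1$-Lipschitz filters $g:\RR\to\CC$ with $|g|\le1$. Up to scaling, these are the filters of the ConvNet theorem \cite[Theorem 17]{LHBBK}. For a signal band $\lambda\le\overline\lambda$, let $S^\lambda=S|_{PW(\lambda)}$ and $R^\lambda=P(\lambda)R=(S^\lambda)^*$.

\begin{definition}
The \textbf{worst-case transferability errors}, evaluated in $G$ and in $\cM$, are
\[
\cE_G(\lambda)=\sup_{g\in\cF}\norm{g(\DD)S^\lambda-S^\lambda g(\cL)},\qquad
\cE_\cM(\lambda)=\sup_{g\in\cF}\norm{R^\lambda g(\DD)S^\lambda-g(\cL)},
\]
with operator norms taken on $PW(\lambda)$. A \textbf{schedule} is a sequence of pairs $(N,\overline\lambda)$ along which both entries tend to infinity. It is \textbf{transferable} if $\cE_\cM(\lambda)\to0$ in probability for every fixed $\lambda$.
\end{definition}

We use $O_P$ and $o_P$ for orders in probability. Since $\norm{Sf}\le w_{\min}^{-1/2}\norm f_\infty$, the norm of $S^\lambda$ and both errors are bounded by constants independent of $N$ and $\overline\lambda$. Chebyshev's inequality, applied to each matrix entry, gives the first of the estimates
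\begin{equation}\label{eq:cons}
\norm{R^\lambda S^\lambda-I}=O_P(N^{-1/2}),\qquad \cE_\cM(\lambda)\le C\,\cE_G(\lambda)+O_P(N^{-1/2}),
\end{equation}
and the second follows from it. Most of our lower bounds use the filter
\[
g_0(t)=\frac{|t|}{1+|t|}.
\]
If $\cL1=0$, then $g_0(\cL)1=0$, and therefore
\begin{equation}\label{eq:test}
\cE_\cM(\lambda)\ge\ip{g_0(\DD)\one}{\one},\qquad \cE_G(\lambda)\ge\norm{g_0(\DD)\one}.
\end{equation}

\subsection{The manifold setting}

In the \textbf{manifold setting}, $\cM$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. The measure $\mu$ is the normalized volume, and $\cL\ge0$ is the Laplace--Beltrami operator. Thus $\phi_1=1$ and $0=\lambda_1<\lambda_2$. The local Weyl law \cite{Hor} gives
\begin{equation}\label{eq:weyl}
\lambda_m\asymp m^{2/d}\quad(m\ge2),\qquad K(x,x)=M+O(M^{1-1/d})\quad\text{uniformly in }x.
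\end{equation}
In particular $|K(x,y)|\le CM$ and $\int K(x,y)^2d\mu(y)\le CM$. For $f\in V$, the Cauchy--Schwarz inequality and $\norm f_2^2\le\norm f_1\norm f_\infty$ give
\begin{equation}\label{eq:nik}
\norm f_\infty\le CM^{1/2}\norm f_2,\qquad \norm f_2\le CM^{1/2}\norm f_1 .
\end{equation}

\section{The corrected transferability inequality}\label{sec:ineq}

For a $1$-Lipschitz filter, the spectral theorem gives
\begin{equation}\label{eq:old}
\norm{(g(\DD)-g(s))u}\le\norm{(\DD-s)u},\qquad s\in\RR,\ u\in L^2(G).
\end{equation}
With $u=S\phi_m$ and $s=\lambda_m$, this is the basic transferability inequality \cite[Theorem 5]{LHBBK}. It is wasteful when a small part of $S\phi_m$ lies at very high frequencies. We remove that part with a corrector, as is done in homogenization.

\begin{definition}
Suppose that the Gram operator $\Gamma=RS:V\to V$ is invertible. \textbf{Corrected sampling} is the operator $U=S\Gamma^{-1}:V\to L^2(G)$, and the \textbf{corrector} is $E=S-U=U(\Gamma-I)$.
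\end{definition}

Up to normalization, $U1$ is the vector of least-squares cubature weights studied in \cite{MN}. We have
\begin{equation}\label{eq:alg}
RU=I,\qquad U^*U=\Gamma^{-1},\qquad \DD U=S\cL,\qquad \ip{\DD Uv}{Uv}=\ip{\cL v}{v}.
\end{equation}
The third identity shows that, for $m\le M$,
\begin{equation}\label{eq:quasi}
(\DD-\lambda_m)S\phi_m=\DD E\phi_m,\qquad (\DD-\lambda_m)U\phi_m=\lambda_mE\phi_m .
\end{equation}
So (\ref{eq:old}) bounds the error by $\norm{\DD E\phi_m}$. For bounded filters, the factor $\DD$ can be dropped.

\begin{lemma}\label{lem:corr}
Let $g\in\cF$ and $m\le M$. For every orthogonal projection $\Pi$ that commutes with $\DD$, including $\Pi=I$,
\[
\norm{(g(\DD)-g(\lambda_m))\Pi S\phi_m}\le(2+|\lambda_m|)\norm{\Pi E\phi_m}.
\]
\end{lemma}

\begin{proof}
Put $h(t)=(g(t)-g(\lambda_m))/(t-\lambda_m)$, with $h(\lambda_m)=0$. By (\ref{eq:quasi}), the vector on the left is $h(\DD)\DD\Pi E\phi_m$. Moreover, $|th(t)|\le|g(t)-g(\lambda_m)|+|\lambda_mh(t)|\le2+|\lambda_m|$.
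\end{proof}

It remains to control $U$. When $N\ll M\log M$, the sample has holes much wider than a wavelength, in which a signal from $V$ can hide. These holes have small total volume, however, so a hidden signal is small in $L^p$ for $p<2$.

\begin{theorem}\label{thm:samp}
Consider the manifold setting, and let $1\le p<2$. There is $C=C(\cM,w,p)$ such that, if $N\ge CM$, then with probability at least $1-C/N$,
\[
\norm f_{L^p(\cM)}\le C\norm{Sf}_{L^2(G)}\qquad\text{for all }f\in V.
\]
\end{theorem}

Fix $r=2+2/d\in(2,4]$, and let $p$ be its conjugate exponent. On the event of Theorem \ref{thm:samp}, $\Gamma$ is invertible, and
\[
\norm{Uv}^2=\ip{v}{\Gamma^{-1}v}\le\norm v_r\|\Gamma^{-1}v\|_p\le C\norm v_r\norm{Uv}.
\]
Thus, with a constant $C_*=C_*(\cM,w)$,
\begin{equation}\label{eq:U}
\norm{Uv}\le C_*\norm v_r\qquad\text{for all }v\in V.
\end{equation}

\section{Transferability of filters and ConvNets on manifolds}

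\subsection{The exact order of the error}

\begin{theorem}\label{thm:order}
Consider the manifold setting. Let $\lambda\ge\lambda_2$ and $0<\delta<1$. There are positive constants $c,C,N_0$, depending only on $\cM,w,\lambda,\delta$, with the following property. For all $N\ge N_0$ and $\overline\lambda\ge\lambda$, with probability at least $1-\delta$,
\begin{align*}
c\min\{1,\gamma\}^{1/2}&\le\cE_G(\lambda)\le C\min\{1,\gamma\}^{1/2},\\
c\big(\min\{1,\gamma\}+N^{-1/2}\big)&\le\cE_\cM(\lambda)\le C\big(\min\{1,\gamma\}+N^{-1/2}\big).
\end{align*}
In particular, a schedule is transferable if and only if $M=o(N)$.
\end{theorem}

\begin{remark}
The proof shows that $\ip{\DD\one}{\one}\ge cM^{1+2/d}/N$ on the same event; see (\ref{eq:moments}). Hence, for $N^{d/(d+2)}\ll M\ll N$, the error of the Laplacian diverges even on the constant signal. In this range bounded filters, such as Cayley filters \cite{Cayley}, transfer, while the polynomial filter $g(t)=t$ does not.
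\end{remark}

\subsection{The leading term of the error}

\begin{theorem}\label{thm:lead}
Consider the manifold setting with uniform sampling, and a schedule with $M/N\to0$ and $M/N^{1/2}\to\infty$. Fix $\lambda\ge0$, and let $\lambda_J$ be the largest eigenvalue not exceeding $\lambda$. If $g\in\cF$ has a limit $g(\infty)$ at $+\infty$, then, on $PW(\lambda)$,
\begin{equation}\label{eq:lead}
R^\lambda g(\DD)S^\lambda=(1-\gamma)\,g\big((1-\gamma)\cL\big)+\gamma\,g(\infty)I+o_P(\gamma).
\end{equation}
Moreover,
\[
\cE_\cM(\lambda)=\big(2+\lambda_J+o_P(1)\big)\frac MN .
\]
\end{theorem}

The factor $1-\gamma$ is familiar from the mean of an inverse Wishart matrix. Since the leading error is deterministic, it can be removed. If $g(\infty)=0$, the proof shows that dividing both $\DD$ and $R^\lambda$ by $1-\gamma$ reduces the error to $o_P(\gamma)$.

\subsection{Transferability of ConvNets}

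We consider ConvNets without pooling, with finitely many layers of the form
\[
f^l_{k'}=\rho\Big(b^l_{k'}+\sum_{k}a^l_{k'k}\,g^l_{k'k}(\cL)f^{l-1}_k\Big).
\]
Here the sum is over finitely many channels, $a^l_{k'k}$ and $b^l_{k'}$ are scalars, $g^l_{k'k}\in\cF$, and the activation function $\rho$ is Lipschitz. Denote an output channel by $\mathcal N_{\cL}f$, and the same channel of the network built from $\DD$ by $\mathcal N_{\DD}u$.

\begin{corollary}\label{cor:net}
In the manifold setting, a schedule satisfies $M=o(N)$ if and only if
\[
R^\lambda\mathcal N_{\DD}Sf\longrightarrow P(\lambda)\mathcal N_{\cL}f\quad\text{in probability}
\]
for every such ConvNet, every continuous input $f$ and every band $\lambda$.
\end{corollary}

\begin{proof}
Suppose $M=o(N)$. Say that a sequence $u$ of random graph signals \emph{tracks} $f\in L^2(\cM)$ if $\norm{u-Sh}\le\norm{f-h}+o_P(1)$ for every continuous $h$. The law of large numbers gives $\norm{Sh}\to\norm h$. By the triangle inequality, it is therefore enough to find, for each $\eta>0$, one continuous $h$ with $\norm{f-h}\le\eta$ and $\norm{u-Sh}\le\eta+o_P(1)$.

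The input $Sf$ tracks $f$. Tracking is preserved by linear combinations, by biases, and by $\rho$, since $\rho(Sh)=S\rho(h)$. For a filter $g\in\cF$, take $h$ close to $f$ in some $PW(\lambda')$. Then
\[
\norm{g(\DD)u-Sg(\cL)h}\le\norm{u-Sh}+\cE_G(\lambda')\norm h,
\]
so $g(\DD)u$ tracks $g(\cL)f$ by Theorem \ref{thm:order}. Thus $\mathcal N_{\DD}Sf$ tracks $\mathcal N_{\cL}f$. The claim follows because $R^\lambda$ is uniformly bounded and $R^\lambda Sh\to P(\lambda)h$ for continuous $h$.

Conversely, take one layer with the filter $g_0$, the identity activation and the input $1$. The lower bound (\ref{eq:low}) forces $\gamma\to0$.
\end{proof}

Corollary \ref{cor:net} does not assume that $\rho$ preserves spectral decay in the sense of \cite[Definition 32]{LHBBK}.

\section{Transferability on general topological spaces}

Condition (\ref{eq:source}) involves only the eigenvalues. The next theorem shows how far a condition of this type can go. All examples in this section use uniform sampling on a Cantor space and satisfy $\cL1=0$. They are Laplacians in the sense of \cite{LHBBK}, and need not generate Markov semigroups.

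\begin{theorem}\label{thm:general}
\leavevmode
\begin{enumerate}
\item There are a Laplacian and a schedule with $\tr\le4N^{1/2}$ that is not transferable.
\item If $\cL\ge0$, then $\EE\,\cE_G(\lambda)^2\le C\tr/N$, where $C=C(\cL,w,\lambda)$. Hence every schedule with $\tr=o(N)$ is transferable.
\item Let $0=\lambda_1\le\lambda_2\le\cdots\to\infty$ be any sequence, and consider any schedule with $\tr\ne o(N)$. There is a Laplacian with these eigenvalues for which the schedule is not transferable.
\end{enumerate}
\end{theorem}

Thus every Laplace--Beltrami operator has an isospectral counterpart that fails to transfer already at $M\asymp N^{d/(d+2)}$. The eigenfunctions of that counterpart have tall, narrow spikes. Excluding spikes still does not give the threshold of Theorem \ref{thm:order}.

\begin{proposition}\label{prop:walsh}
\leavevmode
\begin{enumerate}
\item If $K(x,x)\le BM$ for all $x$ and all cut-offs, then every schedule with $N\ge16Bw_{\min}^{-1}M\log M$ is transferable.
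\item Let $\lambda_1=0$ and $\lambda_m\ge cm^s$ for $m\ge2$, where $c>0$ and $0<s<1$. Let $\phi_m$ be the Walsh functions on $\{-1,1\}^{\mathbb N}$, in Paley order. Along every schedule with $N\le\frac s8M\log M$, we have $\ip{g_0(\DD)\one}{\one}\to1$ in probability. No such schedule is transferable.
\end{enumerate}
\end{proposition}

In Theorem \ref{thm:general}(3) and Proposition \ref{prop:walsh}(2), many small unsampled sets act together as a killing term, as in the crushed ice problem \cite{RT}.

\section{Conclusion}

We determined how many modes can be kept in the random sampling model of \cite{LHBBK}. The best condition available from a nonnegative spectrum alone is $\tr=o(N)$. On manifolds the threshold is $M=o(N)$, and below it the error has exact order $M/N+N^{-1/2}$.

Two questions remain. When $M/N$ tends to a positive constant, we proved that transferability fails, but did not identify a limit of the filters. Formula (\ref{eq:lead}) suggests a rescaled Laplacian. For nonlinear networks, we determined the threshold but not the optimal rate.

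\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:samp}}

We pass from algebraic polynomials on a cube to trigonometric polynomials, and then to the manifold. Two classical facts are used.

\begin{itemize}
\item \emph{The Remez inequality} \cite{BG}. If $Q\subset\RR^d$ is a cube, $\Omega\subset Q$ has positive measure, and $q$ is a real polynomial of degree at most $D$, then $\sup_Q|q|\le(4d|Q|/|\Omega|)^D\sup_\Omega|q|$.
\item \emph{The Vapnik--Chervonenkis inequality} \cite[Chapters 12--13]{DGL}. Consider the sets $\{q>0\}$, where $q$ ranges over a $v$-dimensional space of real functions. For $k\ge Cv$ independent identically distributed points, with probability at least $1-e^{-ck}$, all these sets have empirical frequency within $1/8$ of their probability. The constants are absolute.
\end{itemize}

\begin{lemma}\label{lem:local}
Let $b=72d$. There are absolute constants $c_0,C_0>0$ with the following property. Let $D\ge1$, and let $\cX$ be a homogeneous Poisson process on a cube $Q$, with mean number of points $t\ge C_0D^d$. With probability at least $1-e^{-c_0t}$, we have $\#\cX\ge t/2$ and
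\[
\sup_Q|q|\le b^D\avg_{\cX}|q|\qquad\text{for all real polynomials $q$ of degree less than }D.
\]
\end{lemma}

\begin{proof}
The event $\#\cX<t/2$ has probability at most $e^{-t/8}$. Given their number, the points are independent and uniform. The polynomials form a space of dimension at most $D^d$, so the Vapnik--Chervonenkis inequality applies.

Let $q\ne0$ and $s=(9d)^{-D}\sup_Q|q|$. By the Remez inequality, $\{|q|\le s\}$ fills less than half of $Q$. Hence one of the sets $\{\pm q-s>0\}$ fills at least a quarter of $Q$, and contains at least an eighth of the points. This gives $\avg_\cX|q|\ge s/8$.
\end{proof}

Let $\mathcal T_n$ be the space of trigonometric polynomials on $\TT^d=\RR^d/\mathbb Z^d$ with frequencies in $[-n,n]^d$.

\begin{lemma}\label{lem:torus}
Let $1\le p<2$. There is $C=C(d,p)$ such that, if $\cX$ is a Poisson process on $\TT^d$ with constant intensity $\nu\ge Cn^d$, then with probability at least $1-C/\nu$,
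\[
\norm F_p\le C\Big(\frac1\nu\sum_{x\in\cX}|F(x)|^2\Big)^{1/2}\qquad\text{for all }F\in\mathcal T_n .
\]
\end{lemma}

\begin{proof}
It suffices to treat real $F$. Put $\kappa=\nu/n^d$ and $s=1/p-1/2$. Choose an integer $A\ge1$, and then $0<\eta\le2^{-d}$, such that
\begin{equation}\label{eq:A}
\sum_{\ell\ge1}2(8\ell)^d\Big(\frac{2\pi edb}{A}\Big)^{A\ell}\le\frac12,\qquad b^A\eta^s\le\frac12 .
\end{equation}
Let $z$ range over the $n^d$ points of the grid of spacing $1/n$. For $1\le\ell\le n$, put $Q_\ell(z)=z+[0,\ell/n)^d$. We regard this set both as a Euclidean cube and as a subset of $\TT^d$. Call it \emph{good} if the conclusion of Lemma \ref{lem:local} holds in it with $D=A\ell$ and $t=\kappa\ell^d$, and \emph{bad} otherwise.

\emph{Step 1: few cubes are bad.}
If $\kappa\ge C_0A^d$, then $Q_\ell(z)$ is bad with probability at most $e^{-c_0\kappa\ell}$. Let $\beta_\ell$ be the fraction of $z$ for which it is bad. Disjoint cubes are independent, and each cube meets at most $(2\ell)^d$ cubes of its size. Therefore
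\[
\EE\beta_\ell\le e^{-c_0\kappa\ell},\qquad {\rm Var}\,\beta_\ell\le n^{-d}(2\ell)^de^{-c_0\kappa\ell}.
\]
For large $\kappa$, Chebyshev's inequality shows that $\beta_\ell\le\eta^\ell$ for all $\ell$, except with probability at most
\[
4n^{-d}\sum_{\ell\ge1}(2\ell)^d\eta^{-2\ell}e^{-c_0\kappa\ell}\le\frac{C}{\kappa n^d}=\frac C\nu .
\]
We work on this event. Since $\eta^n<n^{-d}$, every $Q_n(z)$ is good. Let $\ell(z)$ be the least $\ell$ for which $Q_\ell(z)$ is good. The fraction of $z$ with $\ell(z)=\ell$ is at most $\eta^{\ell-1}$.

\emph{Step 2: Taylor approximation.}
For a function $h$ on the grid, write $[h]_p=(n^{-d}\sum_z|h(z)|^p)^{1/p}$. On an interval of length $1/n$ we have $\sup|f|\le\avg|f|+n^{-1}\avg|f'|$. Apply this in each coordinate, and use Bernstein's inequality $\norm{\partial_jf}_p\le2\pi n\norm f_p$ for $f\in\mathcal T_n$. This gives $[\sup_{Q_1(\cdot)}|f|]_p\le(1+2\pi)^d\norm f_p$. Splitting $Q_\ell$ into $\ell^d$ cubes, we obtain
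\[
\Big[\sup_{Q_\ell(\cdot)}|f|\Big]_p\le(8\ell)^d\norm f_p,\qquad f\in\mathcal T_n .
\]
On $Q_\ell(z)$, the function $F$ differs from its Taylor polynomial at $z$ of degree $D-1$ by at most
\[
e_\ell(z)=\sum_{|\alpha|=D}\frac{(\ell/n)^D}{\alpha!}\sup_{Q_\ell(z)}|\partial^\alpha F|,\qquad D=A\ell .
\]
By Bernstein's inequality again, and by $\sum_{|\alpha|=D}1/\alpha!=d^D/D!\le(ed/D)^D$,
\begin{equation}\label{eq:taylor}
[e_\ell]_p\le(8\ell)^d\Big(\frac{2\pi ed}{A}\Big)^{A\ell}\norm F_p .
\end{equation}

\emph{Step 3: summation over scales.}
Let $a_\ell(z)$ be the average of $|F|$ over $\cX\cap Q_\ell(z)$ if $\ell(z)=\ell$, and zero otherwise. Applying goodness to the Taylor polynomial gives, for $\ell=\ell(z)$,
\[
\sup_{Q_1(z)}|F|\le b^{A\ell}a_\ell(z)+2b^{A\ell}e_\ell(z).
\]
By (\ref{eq:A}) and (\ref{eq:taylor}), it follows that $\norm F_p\le\sum_\ell b^{A\ell}[a_\ell]_p+\frac12\norm F_p$. A good cube contains at least $\kappa\ell^d/2$ points, and each point lies in $\ell^d$ cubes $Q_\ell(z)$. So H\"older's inequality and Step 1 give
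\[
[a_\ell]_p\le\eta^{s(\ell-1)}[a_\ell]_2\le\eta^{s(\ell-1)}\Big(\frac2\nu\sum_{x\in\cX}|F(x)|^2\Big)^{1/2}.
\]
Finally, $\sum_\ell b^{A\ell}\eta^{s(\ell-1)}\le2b^A$ by (\ref{eq:A}).
\end{proof}

The next lemma is a standard frequency localization estimate, which we prove for completeness. Let $\Psi$ be a smooth parametrization of an open subset of $\cM$ by a neighborhood of $[0,1]^d$. Let $\chi$ be a smooth function supported in $\Psi((0,1)^d)$. We regard $f_\chi=(\chi f)\circ\Psi$ as a function on $\TT^d$.

\begin{lemma}\label{lem:freq}
There is $C=C(\cM,\Psi,\chi)$ such that, for every integer $n\ge CM^{1/d}$ and every $f\in V$, the orthogonal projection $F$ of $f_\chi$ onto $\mathcal T_n$ satisfies $\norm{f_\chi-F}_\infty\le CMn^{-d}\norm f_1$.
\end{lemma}

\begin{proof}
Work in coordinates, and put $e_\xi(y)=e^{-2\pi i\xi\cdot y}$. The transpose of $\cL$ with respect to Lebesgue measure satisfies
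\[
\cL^t(ae_\xi)=\big(\sigma(y,\xi)a+D_\xi a\big)e_\xi .
\]
Here $\sigma$ is a positive definite quadratic form in $\xi$, and $D_\xi$ is a second order differential operator whose coefficients are affine in $\xi$. Both are smooth in $y$. By (\ref{eq:weyl}), $\sigma-\lambda_m\ge c|\xi|^2$ when $m\le M$ and $|\xi|\ge CM^{1/d}$.

For smooth $a$ supported in $(0,1)^d$, test the equation $(\cL-\lambda_m)\phi_m=0$ against $ae_\xi/(\sigma-\lambda_m)$. This gives
\[
\int\phi_mae_\xi\,dy=\int\phi_m\tilde ae_\xi\,dy,\qquad \tilde a=-D_\xi\frac{a}{\sigma-\lambda_m},\qquad \norm{\tilde a}_{C^l}\le C_l|\xi|^{-1}\norm a_{C^{l+2}} .
\]
Start with $a=\chi\circ\Psi$ and iterate $2d$ times. Since $\norm{\phi_m}_1\le1$, the Fourier coefficient of $(\phi_m)_\chi$ at $\xi$ has modulus at most $C|\xi|^{-2d}$. If $f=\sum_{m\le M}c_m\phi_m$, then $\sum|c_m|\le M^{1/2}\norm f_2\le CM\norm f_1$ by (\ref{eq:nik}). Summing over $\xi\notin[-n,n]^d$ proves the lemma.
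\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samp}]
Fix a finite partition of unity $\chi_j$, with parametrizations $\Psi_j$ as above. Extend the sample to an infinite independent sequence, and let $N'$ be an independent Poisson variable of mean $N/2$. Then $N'\le N$, except with probability at most $2/N$.

The first $N'$ points form a Poisson process. Its pullback by $\Psi_j$ to $[0,1)^d$ has intensity at least $\nu=aN$, where $a=a(\cM,w)>0$. Thin it to a process $\cX_j$ of constant intensity $\nu$. When $N'\le N$, the set $\Psi_j(\cX_j)$ is part of the original sample.

Suppose that $n$ is as in Lemma \ref{lem:freq}, and that the conclusion of Lemma \ref{lem:torus} holds for every $\cX_j$. Apply it to the projections $F_j$ of $f_{\chi_j}$. Since $\#\cX_j\le N$, we obtain
\[
\norm f_p\le C\sum_j\norm{f_{\chi_j}}_p\le C\norm{Sf}+C\sum_j\norm{f_{\chi_j}-F_j}_\infty\le C\norm{Sf}+C'Mn^{-d}\norm f_p .
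\]
The constants do not depend on $n$. Choose $n=\lceil C_1M^{1/d}\rceil$, with $C_1$ so large that Lemma \ref{lem:freq} applies and $C'Mn^{-d}\le1/2$. Lemma \ref{lem:torus} then applies whenever $N/M$ exceeds a constant, and the total failure probability is $O(1/N)$.
\end{proof}

\subsection{Two moment estimates}

Let $Y_1,\dots,Y_N$ be independent, identically distributed, bounded and centered vectors in a real Hilbert space. The variables $\norm{Y_i}^2$ and $\ip{Y_i}{Y_j}$, $i<j$, are pairwise uncorrelated. Hence
\begin{equation}\label{eq:var}
\EE\Big\|\frac1N\sum_iY_i\Big\|^2=\frac{\EE\norm{Y_1}^2}{N},\qquad
{\rm Var}\Big\|\frac1N\sum_iY_i\Big\|^2\le\frac{\EE\norm{Y_1}^4}{N^3}+\frac{2\,\EE\ip{Y_1}{Y_2}^2}{N^2}.
\end{equation}

For continuous $h$ and $A\subset\{1,\dots,N\}$, define the centered random signals
\[
X_ih=\frac{h(x_i)}{w(x_i)}k_i-P(\overline\lambda)h,\qquad X_Ah=\frac1N\sum_{i\in A}X_ih .
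\]
Write $X=X_{\{1,\dots,N\}}$. On $V$ we have $X=\Gamma-I$, so $E=UX$.

\begin{lemma}\label{lem:four}
In the manifold setting, if $M\le N$, then $\EE\norm{X_Ah}_4^4\le C\gamma^2\norm h_4^4$.
\end{lemma}

\begin{proof}
Fix $x$. Put $Y=K(x,x_1)h(x_1)/w(x_1)$ and $a(x)=\int K(x,y)^2|h(y)|^4d\mu(y)$. By (\ref{eq:weyl}) and the Cauchy--Schwarz inequality, $(\EE|Y|^2)^2\le CMa(x)$ and $\EE|Y|^4\le CM^2a(x)$. Expanding the fourth power of the centered sum gives
\[
\EE|X_Ah(x)|^4\le C\big(MN^{-2}+M^2N^{-3}\big)a(x).
\]
Now integrate, using $\int a\,d\mu\le CM\norm h_4^4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}\label{sec:order}

Constants may depend on $\cM,w,\lambda,\delta$. We intersect a bounded number of events, each of which can be given an arbitrarily small failure probability by adjusting the constants. Put $\varepsilon=\gamma+N^{-1/2}$.

\paragraph{Upper bounds.}
This part is valid for every $\lambda\ge0$. The errors are bounded, so there is nothing to prove if $\gamma$ exceeds a fixed positive constant. By taking $N_0$ large, we may therefore assume that $\varepsilon$ is as small as needed.

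Let $J=\dim PW(\lambda)$ and $\tau=(\lambda_J+\lambda_{J+1})/2$. Choose $\eta>0$ with $(1+\eta)\lambda_{J+1}^{-1/2}+\eta<\tau^{-1/2}$. Since $1/2-1/r<1/d$, the embedding $H^1(\cM)\subset L^r(\cM)$ is compact. So there is a fixed band $\lambda_*\ge\lambda$ such that
\begin{equation}\label{eq:rellich}
C_*\norm v_r\le\eta\ip{\cL v}{v}^{1/2}\qquad\text{for all smooth }v\perp PW(\lambda_*).
\end{equation}
By Theorem \ref{thm:samp}, we may assume (\ref{eq:U}). By Lemma \ref{lem:four}, Markov's inequality and (\ref{eq:cons}), we may also assume that all $f\in V\cap PW(\lambda_*)$ satisfy
\begin{equation}\label{eq:event}
\norm{Ef}\le C_*\norm{Xf}_4\le C\gamma^{1/2}\norm f,\qquad \big|\norm{Sf}^2-\norm f^2\big|\le CN^{-1/2}\norm f^2 .
\end{equation}
Lemma \ref{lem:corr} now gives $\cE_G(\lambda)\le C\gamma^{1/2}$. The bound in $\cM$ takes two more steps.

\emph{Step 1: there are no spurious low frequencies.}
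The space $W=SV=UV$ contains the range of $\DD$, and $\DD$ vanishes on $W^\perp$. Let $\Pi$ be the spectral projection of $\DD|_W$ for the interval $[0,\tau]$. We claim that
\begin{equation}\label{eq:rank}
\operatorname{rank}\Pi\le J.
\end{equation}
Let $0\ne v\in V$ be orthogonal to $PW(\lambda)$, and put $v'=P(\lambda_*)v$. For small $\varepsilon$, (\ref{eq:event}) gives $\norm{Uv'}\le(1+\eta)\norm{v'}$. Applying (\ref{eq:U}) and (\ref{eq:rellich}) to $v-v'$, and then (\ref{eq:alg}), we get
\[
\norm{Uv}\le\big((1+\eta)\lambda_{J+1}^{-1/2}+\eta\big)\ip{\cL v}{v}^{1/2}<\tau^{-1/2}\ip{\DD Uv}{Uv}^{1/2}.
\]
Thus the Rayleigh quotient of $\DD$ exceeds $\tau$ on a subspace of codimension $J$ in $W$. This proves (\ref{eq:rank}).

\emph{Step 2: the corrector has little low-frequency content.}
Let $E^\lambda$ and $U^\lambda$ be the restrictions of $E$ and $U$ to $PW(\lambda)$. Split $S^\lambda=T+Z$, where
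\[
T=\Pi S^\lambda,\qquad Z=(I-\Pi)S^\lambda .
\]
By (\ref{eq:quasi}), $\norm{Z\phi_m}\le\frac{\tau}{\tau-\lambda_J}\norm{E\phi_m}$ for $m\le J$. Hence $\norm Z\le C\gamma^{1/2}$. Since $RU=I$,
\begin{equation}\label{eq:two}
T^*T=R^\lambda S^\lambda-Z^*Z,\qquad T^*\Pi E^\lambda=R^\lambda S^\lambda-I-Z^*E^\lambda .
\end{equation}
The first identity gives $T^*T=I+O(\varepsilon)$. By (\ref{eq:rank}), $T$ therefore maps onto the range of $\Pi$, and
\begin{equation}\label{eq:onto}
\norm u\le2\norm{T^*u}\qquad\text{for all }u\in\operatorname{ran}\Pi .
\end{equation}
The right-hand side of the second identity in (\ref{eq:two}) is $O(\varepsilon)$. Consequently,
\begin{equation}\label{eq:PiE}
\norm{\Pi E^\lambda}\le C\varepsilon .
\end{equation}
Lemma \ref{lem:corr} now gives $g(\DD)T=Tg(\cL)+O(\varepsilon)$, uniformly in $g\in\cF$. Therefore
\begin{equation}\label{eq:split}
R^\lambda g(\DD)S^\lambda=T^*g(\DD)T+Z^*g(\DD)Z=g(\cL)+O(\varepsilon).
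\end{equation}

\paragraph{Lower bounds.}
Here $\gamma$ is arbitrary. Let $\varsigma$ be the spectral measure of $\DD\ge0$ at the vector $\one$, with moments $m_1=\ip{\DD\one}{\one}$ and $m_2=\norm{\DD\one}^2$. We claim that, with the required probability,
\begin{equation}\label{eq:moments}
m_1\ge c\lambda_M\gamma,\qquad m_2\le C\lambda_M^2\gamma(1+\gamma).
\end{equation}
The vectors $Y_i=\cL^{1/2}k_i/w(x_i)$ are centered, since $\cL1=0$. They satisfy
\[
\ip{Y_i}{Y_j}=\frac{H(x_i,x_j)}{w(x_i)w(x_j)},\qquad m_1=\Big\|\frac1N\sum_iY_i\Big\|^2,\qquad m_2=\frac1N\sum_iw(x_i)\Big(\frac1N\sum_j\ip{Y_i}{Y_j}\Big)^2 .
\]
By (\ref{eq:weyl}) and the orthonormality of the $\phi_m$,
\[
\EE\norm{Y_1}^2\ge c\lambda_MM,\qquad \norm{Y_1}^2\le C\lambda_MM,\qquad \EE\ip{Y_1}{Y_2}^2\le C\lambda_M^2M .
\]
By (\ref{eq:var}), $m_1$ is at least half its mean, except with probability $O(1/N+1/M)$. This proves the first bound in (\ref{eq:moments}) when $M$ exceeds a constant. For smaller $M\ge2$, use $m_1\ge\lambda_2\big(\frac1N\sum_i\phi_2(x_i)/w(x_i)\big)^2$ and the central limit theorem. The second bound follows from Markov's inequality and
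\[
\EE m_2\le C\big(N^{-2}\EE\norm{Y_1}^4+N^{-1}\EE\ip{Y_1}{Y_2}^2\big).
\]

The Cauchy--Schwarz inequality gives $m_1^2\le(m_1+m_2)\int g_0\,d\varsigma$. The ratio $m_1^2/(m_1+m_2)$ increases with $m_1$, and $\lambda_M\ge\lambda_2>0$. Hence (\ref{eq:moments}) yields
\begin{equation}\label{eq:low}
\ip{g_0(\DD)\one}{\one}\ge\frac{m_1^2}{m_1+m_2}\ge\frac{c\gamma}{1+\gamma}.
\end{equation}
The constant filter gives $\cE_\cM(\lambda)\ge\big|\frac1N\sum_i\phi_2(x_i)^2/w(x_i)-1\big|$. The summands have mean one, and are not constant because $\phi_2$ has a zero. By the central limit theorem, $\cE_\cM(\lambda)\ge cN^{-1/2}$ with the required probability. Together with (\ref{eq:test}) and (\ref{eq:low}), this proves the lower bound in $\cM$.

In $G$, (\ref{eq:test}) gives $\cE_G(\lambda)^2\ge\int g_0^2\,d\varsigma$. If $\gamma$ exceeds a fixed positive constant, use (\ref{eq:low}) and $\int g_0^2\,d\varsigma\ge w_{\min}(\int g_0\,d\varsigma)^2$. Otherwise, apply (\ref{eq:rank}) with the band $0$, for which $J=1$. Since $\DD U1=0$, the operator $\DD$ has no eigenvalue in $(0,\lambda_2/2]$. Thus $\int g_0^2\,d\varsigma\ge g_0(\lambda_2/2)\int g_0\,d\varsigma\ge c\gamma$. \qed

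\subsection{Proof of Theorem \ref{thm:lead}}

We keep the notation of Subsection \ref{sec:order}. Now $w=1$ and $N^{-1/2}=o(\gamma)$.

\emph{Step 1: the size of the corrector.}
We show that
\begin{equation}\label{eq:EE}
(E^\lambda)^*E^\lambda=\gamma I+o_P(\gamma).
\end{equation}
By polarization, it suffices to compute $\norm{Ef}^2$ for a fixed real $f\in PW(\lambda)$. From $\Gamma^{-1}=I-\Gamma^{-1}X$ we get
\begin{equation}\label{eq:Ef}
\norm{Ef}^2=\ip{\Gamma^{-1}Xf}{Xf}=\norm{Xf}^2-\ip{UX^2f}{Ef}.
\end{equation}
The vectors $X_if=f(x_i)k_i-f$ satisfy $\norm{X_if}^2\le CM$ and $\EE\norm{X_if}^2=(1+o(1))M\norm f^2$, by (\ref{eq:weyl}). For fixed real $v\in V$, the variable $\ip{X_1f}{v}=f(x_1)v(x_1)-\ip fv$ has second moment at most $\norm f_\infty^2\norm v^2$. Hence $\EE\ip{X_1f}{X_2f}^2\le CM$. By (\ref{eq:var}), $\norm{Xf}^2=\gamma\norm f^2+o_P(\gamma)$.

For the last term in (\ref{eq:Ef}), put $h(x)=(K(x,x)-2)f(x)/M$, so that $X_i^2f=Mh(x_i)k_i+f$. Separate the diagonal terms of $X^2$, and average the others over all subsets $A\subset\{1,\dots,N\}$:
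\[
X^2f=\gamma Xh+\gamma P(\overline\lambda)h+\frac fN+4\avg_AX_AX_{A^c}f .
\]
The operators $X_A$ and $X_{A^c}$ are independent. Two applications of Lemma \ref{lem:four} give $\EE\norm{X_AX_{A^c}f}_4^4\le C\gamma^4$, and by convexity the average obeys the same bound. Next, $\norm{h-f}_\infty\le CM^{-1/d}$ by (\ref{eq:weyl}). So $\norm{Xh}_4=O_P(1)$ by Lemma \ref{lem:four}, and (\ref{eq:nik}) gives
\[
\norm{P(\overline\lambda)h}_r\le\norm f_r+CM^{1/2-1/r}\norm{h-f}_2\le C .
\]
Altogether $\norm{X^2f}_r=O_P(\gamma)$. By (\ref{eq:U}) and (\ref{eq:event}), the last term of (\ref{eq:Ef}) is $O_P(\gamma^{3/2})$. This proves (\ref{eq:EE}).

\emph{Step 2: the lost energy lies at high frequencies.}
Fix a band $\lambda'>\lambda$, with corresponding $\tau'$ and $\Pi'$. Estimate (\ref{eq:PiE}) for this band gives $\Pi'E^\lambda=O_P(\gamma)$. By (\ref{eq:quasi}),
\begin{equation}\label{eq:middle}
(\Pi'-\Pi)U^\lambda=O_P(\gamma),\qquad \Pi'Z=(\Pi'-\Pi)S^\lambda=O_P(\gamma).
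\end{equation}
The identity $\DD U=S\cL$ also gives $\norm{(I-\Pi')U^\lambda}\le\lambda\norm Z/\tau'$. Since $\tau'$ can be arbitrarily large, $(I-\Pi)U^\lambda=o_P(\gamma^{1/2})$. Therefore
\[
Z=E^\lambda-\Pi E^\lambda+(I-\Pi)U^\lambda=E^\lambda+o_P(\gamma^{1/2}).
\]
By (\ref{eq:EE}), both $Z^*Z$ and $Z^*E^\lambda$ equal $\gamma I+o_P(\gamma)$.

\emph{Step 3: the shift of the low frequencies.}
The identities (\ref{eq:two}) become
\[
T^*T=(1-\gamma)I+o_P(\gamma),\qquad T^*\Pi E^\lambda=-\gamma I+o_P(\gamma).
\]
By (\ref{eq:onto}), $\Pi E^\lambda=-\gamma T+o_P(\gamma)$, so $\Pi U^\lambda=(1+\gamma)T+o_P(\gamma)$. Apply $\DD$, which has norm at most $\tau$ on the range of $\Pi$. Since $\DD\Pi U^\lambda=T\cL$, we obtain $\DD T=(1-\gamma)T\cL+o_P(\gamma)$. By (\ref{eq:old}) and the first equality in (\ref{eq:split}), uniformly in $g\in\cF$,
\begin{equation}\label{eq:unif}
R^\lambda g(\DD)S^\lambda=(1-\gamma)g\big((1-\gamma)\cL\big)+Z^*g(\DD)Z+o_P(\gamma).
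\end{equation}
If $g(\infty)$ exists, then (\ref{eq:middle}) gives
\[
\norm{Z^*(g(\DD)-g(\infty))Z}\le O_P(\gamma^2)+\norm Z^2\sup_{t>\tau'}|g(t)-g(\infty)| .
\]
Letting $\tau'$ grow proves (\ref{eq:lead}).

For $g\in\cF$ and $0\le t\le\lambda_J$ we have $|(1-\gamma)g((1-\gamma)t)-g(t)|\le(1+\lambda_J)\gamma$. Since $\norm Z^2=\gamma+o_P(\gamma)$, (\ref{eq:unif}) gives $\cE_\cM(\lambda)\le(2+\lambda_J+o_P(1))\gamma$. By (\ref{eq:lead}), the filter $g(t)=\max\{-1,1-|t-\lambda_J|\}$ attains this bound on $\phi_J$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

An \emph{$N$-spike} is a random variable equal to $N^{-1/2}$ with probability $N/(N+1)$, and to $-N^{1/2}$ otherwise. It has mean zero and variance one. If $\alpha$ is an $N$-spike and we draw $N$ samples, then
\begin{equation}\label{eq:miss}
S\alpha=N^{-1/2}\one\qquad\text{with probability }(1+1/N)^{-N}>1/3 .
\end{equation}
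In parts 1 and 3, $\cM$ is a countable product of two-point probability spaces, and each coordinate is a spike or a fair sign. The finite products of distinct coordinates, including the empty product $1$, form an orthonormal basis of continuous functions.

For nonnegative Laplacians we also use the following observation. Under uniform sampling $\norm\one=1$, and inversion reverses the order of positive operators. Hence, for $a\ge0$,
\begin{equation}\label{eq:mono}
\ip{\DD u}{u}\ge a\abs{\ip u\one}^2\ \text{ for all }u\quad\Longrightarrow\quad\ip{g_0(\DD)\one}{\one}=1-\ip{(I+\DD)^{-1}\one}{\one}\ge g_0(a).
\end{equation}

\paragraph{Part 1.}
For each $k\ge1$, take an $N_k$-spike $\alpha_k$ and a fair sign $\beta_k$. List the products of two or more coordinates as $\psi_1,\psi_2,\dots$, in order of their largest index. Then $\psi_k$ involves only indices up to $k$. Assign the eigenvalue $0$ to $1$, the eigenvalues $\pm N_k^{1/2}$ to $(\alpha_k\pm\beta_k)/\sqrt2$, and the eigenvalue $2N_k^{1/2}$ to $\psi_k$. The schedule is $N=N_k$, $\overline\lambda=N_k^{1/2}$.

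If $N_k\ge16N_{k-1}$ for all $k$, then $\tr\le4N^{1/2}$, and
\[
H(x,y)=N^{1/2}\big(\alpha_k(x)\beta_k(y)+\beta_k(x)\alpha_k(y)\big)+H'(x,y),
\]
where $H'$ is determined by $N_1,\dots,N_{k-1}$. So we can choose $N_k$ inductively to satisfy also $N_k\ge k\norm{H'}_\infty^2$. Let $\DD'$ be the part of $\DD$ that comes from $H'$. For $f\in\{1,\beta_k\}$ we have $\int H'(x,y)f(y)d\mu(y)=0$, and hence $\EE\norm{\DD'Sf}^2\le\norm{H'}_\infty^2/N\le1/k$.

The unit vector $\mathbf b=S\beta_k$ satisfies $\ip{\mathbf b}{\one}\to0$ in probability. On the event (\ref{eq:miss}) for $\alpha_k$, it follows that
\[
\DD\one=\mathbf b+o_P(1),\qquad \DD\mathbf b=\one+o_P(1).
\]
Apply (\ref{eq:old}) with $u=\one\pm\mathbf b$ and $s=\pm1$. Since $g_0(\pm1)=1/2$, we get $g_0(\DD)\one=\frac12\one+o_P(1)$ on this event. By (\ref{eq:test}), the schedule is not transferable.

\paragraph{Part 2.}
Let $\lambda_m\le\lambda$, and put $B=S\cL^{1/2}:V\to L^2(G)$. Then $\DD=BB^*$, so $\norm{(I+\DD)^{-1/2}B}\le1$. Moreover, $(\DD-\lambda_m)S\phi_m=B\cL^{1/2}X\phi_m$. For $g\in\cF$ and $t\ge0$,
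\[
|g(t)-g(\lambda_m)|\le\min\{2,|t-\lambda_m|\}\le C(1+t)^{-1/2}|t-\lambda_m| .
\]
Thus $\norm{(g(\DD)-g(\lambda_m))S\phi_m}\le C\|\cL^{1/2}X\phi_m\|$. Finally,
\[
\EE\|\cL^{1/2}X\phi_m\|^2=\frac1N\sum_{j\le M}\lambda_j\,{\rm Var}\,\frac{\phi_m(x_1)\phi_j(x_1)}{w(x_1)}\le\frac{\norm{\phi_m}_\infty^2}{w_{\min}}\,\frac{\tr}{N}.
\]
Sum over the finitely many $m$ with $\lambda_m\le\lambda$, and use (\ref{eq:cons}).

\paragraph{Part 3.}
Since $N\to\infty$ and $\tr\ne o(N)$, there are $a>0$ and a subsequence of the schedule, with sizes $N_k$ and $M_k$, such that
\[
\sum_{m\in I_k}\lambda_m\ge6aN_k,\qquad I_k=\{M_{k-1}+2,\dots,M_k\},\quad M_0=1 .
\]
Let $\phi_1=1$. For each $m\in I_k$, let $\phi_m$ be a new coordinate that is an $N_k$-spike. Use the remaining indices $M_{k-1}+1$, $k\ge1$, to enumerate the products of two or more coordinates. Define $\cL$ by $\cL\phi_m=\lambda_m\phi_m$.

At stage $k$, let $\xi_m$ be the indicator of the event (\ref{eq:miss}) for $\phi_m$. Then
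\[
\ip{\DD u}{u}=\sum_{m\le M_k}\lambda_m\abs{\ip{u}{S\phi_m}}^2\ge\Big(\frac1{N_k}\sum_{m\in I_k}\lambda_m\xi_m\Big)\abs{\ip u\one}^2 .
\]
The average of the $\xi_m$, $m\in I_k$, with weights $\lambda_m$ lies in $[0,1]$ and has mean at least $1/3$. So it is at least $1/6$ with probability at least $1/6$. On that event, (\ref{eq:mono}) and (\ref{eq:test}) give $\cE_\cM(\lambda)\ge g_0(a)>0$. \qed

\subsection{Proof of Proposition \ref{prop:walsh}}

\paragraph{Part 1.}
This is the usual argument for the Gram matrix \cite{CDL}, combined with Lemma \ref{lem:corr}. The operator $\Gamma$ has mean $I$, and is a sum of independent positive operators of norm at most $a=BM/(w_{\min}N)$. By the matrix Chernoff inequality \cite{Tropp}, $\Gamma\ge\frac12I$ except with probability at most $Me^{-1/(8a)}\le1/M$. On this event $\norm{E\phi_m}\le\sqrt2\norm{X\phi_m}$. Also $\EE\norm{X\phi_m}^2\le a\to0$. Lemma \ref{lem:corr} and (\ref{eq:cons}) give the claim.

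\paragraph{Part 2.}
Let $M'$ be the power of two in $(M/2,M]$. The first $M'$ Walsh functions span the functions that are constant on each of $M'$ cells of equal measure. Let $n_0$ be the number of cells that contain no sample point. Then
\[
\EE n_0=M'(1-1/M')^N\ge M'e^{-4N/M}\ge\tfrac12M^{1-s/2}.
\]
The events that two given cells are empty are negatively correlated, so ${\rm Var}\,n_0\le\EE n_0$. Hence $n_0\ge\frac14M^{1-s/2}$ with probability tending to one.

Let $h$ equal $M'/n_0$ on the empty cells and $0$ elsewhere, and expand $h=1+\sum_{m=2}^{M'}h_m\phi_m$. Given $n_0$, the empty cells form a uniformly random subset. So $h_m$ is the average of $n_0$ signs drawn without replacement from a balanced population, and $\EE[h_m^2\mid n_0]\le1/n_0$. Therefore $\Sigma=\sum_{m=2}^{M'}h_m^2/\lambda_m$ has conditional mean at most $CM^{1-s}/n_0$, and $\Sigma\to0$ in probability.

Since $Sh=0$, we have $\one=-\sum_{m=2}^{M'}h_mS\phi_m$. The Cauchy--Schwarz inequality gives
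\[
\abs{\ip u\one}^2\le\Sigma\sum_{m=2}^{M'}\lambda_m\abs{\ip u{S\phi_m}}^2\le\Sigma\ip{\DD u}{u}.
\]
By (\ref{eq:mono}), $\ip{g_0(\DD)\one}{\one}\ge1/(1+\Sigma)\to1$ in probability. \qed

\begin{thebibliography}{99}

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya}, 7, 1973.

\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{FHJU} F. Filbir, R. Hielscher, T. Jahn and T. Ullrich. Marcinkiewicz--Zygmund inequalities for scattered and random data on the $q$-sphere. arXiv:2303.00045.

\bibitem{Hor} L. H\"ormander. The spectral function of an elliptic operator. \emph{Acta Math.}, 121, 1968.

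\bibitem{KBV} N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. \emph{NeurIPS}, 2020.

\bibitem{Koke} C. Koke. Limitless stability for graph convolutional networks. \emph{ICLR}, 2023.

\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.

\bibitem{Kov} O. Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.}, 129, 2001.

\bibitem{KS} D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 44, 2024.

\bibitem{LHBBK} R. Levie, W. Huang, L. Bucci, M. Bronstein and G. Kutyniok. Transferability of spectral graph convolutional neural networks. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:1907.12972.

\bibitem{Cayley} R. Levie, F. Monti, X. Bresson and M. Bronstein. CayleyNets: graph convolutional neural networks with complex rational spectral filters. \emph{IEEE Trans. Signal Process.}, 67, 2019.

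\bibitem{LMT} I. Limonova, Yu. Malykhin and V. Temlyakov. One-sided discretization inequalities and sampling recovery. arXiv:2402.00848.

\bibitem{MLK} S. Maskey, R. Levie and G. Kutyniok. Transferability of graph neural networks: an extended graphon approach. \emph{Appl. Comput. Harmon. Anal.}, 63, 2023.

\bibitem{MN} G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761.

\bibitem{RT} J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. \emph{J. Funct. Anal.}, 18, 1975.

\bibitem{RCR} L. Ruiz, L. F. O. Chamon and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. \emph{NeurIPS}, 2020.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{WRR} Z. Wang, L. Ruiz and A. Ribeiro. Geometric graph filters and neural networks: limit properties and discriminability trade-offs. arXiv:2305.18467.

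\end{thebibliography}

\end{document}
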